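\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\Th}{\Theta}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

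\begin{document}
\title{\bf Overtaking Optimal Controls for Generic Stochastic\\ Linear Quadratic Problems without Stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear stochastic control systems with constant coefficients, state- and control-dependent noise, and a positive definite quadratic cost on an infinite horizon. We prove that in all dimensions, every system outside a proper algebraic subset of the coefficient space, stabilizable or not, has a unique overtaking optimal control for every initial state and all mean-square bounded nonhomogeneous terms. If such a system is not stabilizable, this control is an affine feedback given by a Riccati eigenvalue problem, and it does not depend on the cost functional. For arbitrary homogeneous problems, we show that if overtaking optimal controls exist at all initial states, then they come from one constant feedback. We give a necessary and sufficient condition for a non-resonant feedback to be optimal. Control-dependent noise is essential: without it, a homogeneous problem with controllable drift has overtaking optimal controls at all initial states only if the system is stabilizable.
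\end{abstract}

\noindent{\bf Keywords.} stochastic linear quadratic problem, overtaking optimal control, stabilizability, uncertainty threshold.

\medskip

\noindent{\bf AMS 2020 Mathematics Subject Classification.} 49N10, 93E20, 49J55, 93E15

\section{Introduction}

The overtaking criterion of von Weizs\"acker \cite{W} ranks controls of infinite total cost by comparing their costs on long finite intervals. It was applied to linear quadratic (LQ, for short) tracking problems by Artstein--Leizarowitz \cite{AL}, Leizarowitz \cite{L1} and Tan--Rugh \cite{TR}, and to systems with additive noise by Leizarowitz \cite{L2}. In these works the system can be stabilized, and the cost diverges because of a persistent signal. Huang--Yong--Zhou \cite{HYZ} asked how much of LQ theory the criterion can recover when both stabilizability and the global integrability of the nonhomogeneous terms are given up. For deterministic systems, they proved existence when the controllable part decouples, and over certain convex sets of controls. In several other cases they proved non-existence among square integrable controls.

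We take up this question for systems with multiplicative noise. Let $W=(W_1,\dots,W_d)$ be a standard Brownian motion with augmented natural filtration $\{\cF_t\}_{t\ge0}$, and consider
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(s)&=\big[AX(s)+Bu(s)+b(s)\big]ds+\sum_{j=1}^d\big[C_jX(s)+D_ju(s)+\sigma_j(s)\big]dW_j(s),\qquad s\ge0,\\
X(0)&=x,
\end{aligned}\right.
\end{equation}
where $A,C_j\in\R^{n\times n}$, $B,D_j\in\R^{n\times m}$ and $n,m,d\ge1$. The list of these matrices is called the {\it system}. It is a point of $\R^\nu$, with $\nu=(d+1)n(n+m)$. The control ranges over the set $\mathscr U_{loc}$ of all progressively measurable $\R^m$-valued processes with $\E\int_0^T|u|^2ds<\infty$ for every $T$. The cost on $[0,T]$ is
\[
J_T(x;u)=\E\int_0^T\Big[\lan QX,X\ran+2\lan SX,u\ran+\lan Ru,u\ran+2\lan q(s),X\ran+2\lan\rho(s),u\ran\Big]ds .
\]
The following hypothesis is in force throughout the paper.

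\medskip

{\bf(H)} The matrix $G=\left(\begin{smallmatrix}Q&S^\top\\ S&R\end{smallmatrix}\right)$ is symmetric and positive definite. The processes $b,\sigma_j,q,\rho$ are progressively measurable, and
$\psi(s)=\E\big[|b(s)|^2+\sum_j|\sigma_j(s)|^2+|q(s)|^2+|\rho(s)|^2\big]$ is integrable on bounded intervals.

\medskip

{\bf Problem (LQ).} Given $x\in\R^n$, find $\bar u\in\mathscr U_{loc}$ such that
\[
\liminf_{T\to\infty}\big[J_T(x;u)-J_T(x;\bar u)\big]\ge0,\qquad\forall u\in\mathscr U_{loc}.
\]

Such a $\bar u$ is called {\it overtaking optimal} at $x$. When $\psi=0$ we write Problem (LQ)$^0$, and we call it {\it solvable} if it has an overtaking optimal control at every $x$.

The classical infinite horizon theory needs mean-square stabilizability; see Ait Rami--Zhou \cite{AZ} and Sun--Yong \cite{SY}, where it is shown to be necessary for the problem to be well posed. For deterministic systems this is a mild restriction, since almost every pair $[A,B]$ is controllable. For \eqref{state} it is a serious one. If $m\le nd$, the non-stabilizable systems contain a nonempty open set. The breakdown of the infinite horizon problem under large multiplicative noise is the {\it uncertainty threshold principle} of Athans--Ku--Gershwin \cite{AKG}. Beyond the threshold there is in general no uncontrollable part to split off, so the decomposition used in \cite{HYZ} is not available.

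Our main results are as follows.

\medskip

(i) Outside a proper algebraic subset of $\R^\nu$, Problem (LQ) has a unique overtaking optimal control for every $G>0$, every $x$, and all nonhomogeneous terms with $\sup_t\int_t^{t+1}\psi\,ds<\infty$ (Theorem \ref{main}). No stabilizability is assumed.

\medskip

(ii) If such a system is not stabilizable, the optimal control is an affine feedback that does not depend on $Q,S,R,q,\rho$. The excess cost of every other control grows at least exponentially, and we find its exact limit after normalization. The nonhomogeneous terms may then grow exponentially, below a sharp rate (Theorem \ref{regular} and Example \ref{sharp}).

\medskip

(iii) For every system, if Problem (LQ)$^0$ is solvable, then it is solved by a constant linear feedback (Theorem \ref{feedback}). A feedback satisfying a non-resonance assumption, which excludes certain Jordan blocks, is optimal if and only if two explicit growth conditions hold (Theorem \ref{criterion}).

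\medskip

(iv) For a non-stabilizable system that is irreducible and has no idle control direction, Problem (LQ)$^0$ is solvable if and only if $\sum_jD_j^\top D_j>0$ (Theorem \ref{irreducible}). If all $D_j=0$ and $[A,B]$ is controllable, it is solvable if and only if the system is stabilizable (Corollary \ref{D0}).

\medskip

The idea behind (i) and (ii) is that beyond the threshold a deviation from the right feedback injects noise that no later control can remove. The cost of this noise grows as fast as the total cost, and it outweighs whatever the deviation gains near a distant horizon.

The feedback comes from an eigenvalue problem for the Riccati operator. For a scalar discrete-time model, the corresponding limiting gain already appears in \cite{AKG}. Eigenvalue problems of this type are classical for finite multiplicative decision chains \cite{HM,Ro}. Jia--Ni--Wang \cite{JNW} recently showed, in discrete time, that a positive definite solution of the Riccati eigenvalue problem, when there is one, gives the best mean-square growth rate. The best rate is shared by infinitely many controls, so it does not settle Problem (LQ). We must also allow singular eigenvectors. We are not aware of earlier existence or characterization theorems for Problem (LQ) for non-stabilizable systems with multiplicative noise.

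Section 2 contains notation and three lemmas. Section 3 solves the problem for a class of systems that we call regular, and Section 4 proves generic existence. Section 5 treats arbitrary systems. Section 6 proves (iv) and gives two examples. Section 7 lists what remains open.

\section{Preliminary Results}

We write $\mathbb S^n$ for the symmetric matrices, and $K,c$ for positive constants that may change from line to line. The relation $f\asymp g$ means $cg\le f\le Kg$. An {\it exponential polynomial} is a finite linear combination of functions $t^ke^{zt}$, $z\in\mathbb C$. For $\Th\in\R^{m\times n}$ and $Y\in\mathbb S^n$, put
\begin{gather*}
A_\Th=A+B\Th,\quad C_{j\Th}=C_j+D_j\Th,\quad S_\Th=S+R\Th,\quad Q_\Th=Q+\Th^\top S+S^\top\Th+\Th^\top R\Th>0,\\
\cL_\Th Y=A_\Th^\top Y+YA_\Th+\sum_jC_{j\Th}^\top YC_{j\Th},\qquad
\cB_\Th(Y)=B^\top Y+\sum_jD_j^\top YC_{j\Th},\qquad \cD(Y)=\sum_jD_j^\top YD_j .
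\end{gather*}
Let $\gamma(\Th)$ be the largest real part of an eigenvalue of $\cL_\Th$ on $\mathbb S^n$, and let
\[
\lambda=\inf_\Th\gamma(\Th)\in[-\infty,\infty).
\]
The system is {\it stabilizable} if $\lambda<0$. Replacing $A$ by $A+tI$ raises $\lambda$ by $2t$. We shall often use the equation
\begin{equation}\label{forced}
dZ=(A_\Th Z+f_0)ds+\sum_j(C_{j\Th}Z+f_j)dW_j,\qquad f=(f_0,\dots,f_d).
\end{equation}
Let $\Phi$ be its fundamental matrix, with $\Phi(0)=I$. A subspace $V$ is {\it $\Th$-invariant} if it is invariant under $A_\Th$ and all $C_{j\Th}$, or equivalently, if $\Phi(t)V\subseteq V$ a.s.\ for all $t$. We have
\[
e^{t\cL_\Th}Y=\E[\Phi(t)^\top Y\Phi(t)],\qquad e^{t\cL_\Th^*}Y=\E[\Phi(t)Y\Phi(t)^\top],
\]
so both semigroups preserve order. Hence $\cL_\Th Y\ge\alpha Y$ with $0\ne Y\ge0$ implies $\gamma(\Th)\ge\alpha$, and $\cL_\Th Y\le\alpha Y$ with $Y>0$ implies $\gamma(\Th)\le\alpha$.

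We recall two standard facts; see \cite{Da,DMS}. First, $\gamma(\Th)$ is an eigenvalue of both $\cL_\Th$ and $\cL_\Th^*$, with positive semidefinite eigenvectors, called Perron eigenvectors. Second, if the system is stabilizable, the algebraic Riccati equation has a stabilizing solution. That is, there are $P>0$ and $\Th$ with
\begin{equation}\label{ARE}
\cL_\Th P+Q_\Th=0,\qquad S_\Th+\cB_\Th(P)=0,\qquad\gamma(\Th)<0 .
\end{equation}

Let $X,X'$ solve \eqref{state} with $b=\sigma_j=0$ under the controls $\Th X+v$ and $\Th X'+v'$. For a deterministic $C^1$ function $Y$ with values in $\mathbb S^n$, It\^o's formula gives
\begin{equation}\label{ito}
\frac d{ds}\E\lan YX,X'\ran=\E\Big[\lan(\dot Y+\cL_\Th Y)X,X'\ran+\lan\cB_\Th(Y)X,v'\ran+\lan\cB_\Th(Y)X',v\ran+\lan\cD(Y)v,v'\ran\Big].
\end{equation}

For state-control pairs $z=(X,u)$ we put $\lan z,z'\ran_T=\E\int_0^T\lan Gz,z'\ran ds$ and $\|z\|_T^2=\lan z,z\ran_T$. A {\it variation} is a state-control pair for $x=0$ and $b=\sigma_j=0$. Given $\Th$, each variation has the form $h=(\xi,\Th\xi+v)$ for a unique $v\in\mathscr U_{loc}$, called its {\it input}, and each $v$ occurs.

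\begin{lemma}\label{orth}
A pair $\bar z$ is overtaking optimal for Problem {\rm(LQ)$^0$} if and only if
\begin{equation}\label{o}
\lan\bar z,h\ran_T=o\big(\|h\|_T^2\big)\quad\text{as }T\to\infty,\qquad\text{for every variation }h\ne0 .
\end{equation}
The optimal pairs form a linear space, and there is at most one for each initial state.
\end{lemma}

\begin{proof}
The pair $\bar z+\varepsilon h$ costs $2\varepsilon\lan\bar z,h\ran_T+\varepsilon^2\|h\|_T^2$ more than $\bar z$. So \eqref{o} is sufficient. Conversely, let $\bar z$ be optimal. Since $\|h\|_T\ge c$ for large $T$, comparison with $\bar z\pm\varepsilon h$ gives $\limsup_T|\lan\bar z,h\ran_T|/\|h\|_T^2\le\varepsilon/2$ for every $\varepsilon>0$. Finally, \eqref{o} is linear in $\bar z$, and it fails if $\bar z$ is itself a nonzero variation.
\end{proof}

\begin{lemma}\label{est}
Let $\mu\in\R$ and $P\ge0$. Suppose $e^{-\mu t}\E|\Phi(t)x|^2\to0$ for all $x\in\ker P$. Then there are $K,\delta>0$ such that every solution of \eqref{forced} satisfies, for $t\ge t_0$,
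\[
\E|Z(t)|^2\le Ke^{(\mu-\delta)(t-t_0)}\E|Z(t_0)|^2+K\int_{t_0}^te^{(\mu-\delta)(t-s)}\E\big[\lan PZ,Z\ran+|f|^2\big]ds .
\]
\end{lemma}

\begin{proof}
Choose $\tau>0$ with $e^{-\mu\tau}\E|\Phi(\tau)x|^2\le|x|^2/4$ on $\ker P$. Then $e^{-\mu\tau}e^{\tau\cL_\Th}I\le\frac12I+KP$. Define $\delta$ by $e^{2\delta\tau}=2$, and let $Y=\int_0^\tau e^{(2\delta-\mu)t}e^{t\cL_\Th}I\,dt>0$. Then
\[
\cL_\Th Y-(\mu-2\delta)Y=2e^{-\mu\tau}e^{\tau\cL_\Th}I-I\le 2KP .
\]
By It\^o's formula and Young's inequality,
$\frac d{ds}\E\lan YZ,Z\ran\le(\mu-\delta)\E\lan YZ,Z\ran+K\E[\lan PZ,Z\ran+|f|^2]$. Integration gives the estimate.
\end{proof}

The next lemma is a weighted form of \cite[Lemma 2.5]{SY}, which is stated there for $d=1$.

\begin{lemma}\label{bsde}
Let $\gamma(\Th)+\alpha<2\beta$, and let $\varphi$ be progressively measurable with $\E\int_0^\infty e^{-\alpha s}|\varphi|^2ds<\infty$. The backward equation
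\begin{equation}\label{BSDE}
d\eta=-\Big[(A_\Th^\top-\beta I)\eta+\sum_jC_{j\Th}^\top\zeta_j+\varphi\Big]ds+\sum_j\zeta_jdW_j,\qquad s\ge0,
\end{equation}
has a unique adapted solution with $\E\int_0^\infty e^{-\alpha s}(|\eta|^2+|\zeta|^2)ds<\infty$. For all $t\ge0$,
\begin{equation}\label{etaest}
\E|\eta(t)|^2+\E\int_t^\infty e^{-\alpha(s-t)}\big(|\eta|^2+|\zeta|^2\big)ds\le K\,\E\int_t^\infty e^{-\alpha(s-t)}|\varphi|^2ds .
\end{equation}
\end{lemma}

\begin{proof}
Multiplying by $e^{-\alpha s/2}$ and shifting $A$, we may assume $\alpha=\beta=0$ and $\gamma(\Th)<0$. Given a square integrable solution, solve \eqref{forced} on $[t,\infty)$ with $Z(t)=\eta(t)$ and $f=(\eta,\zeta)$. By Lemma \ref{est} with $\mu=0$ and $P=0$, $\E\int_t^\infty|Z|^2ds$ is at most $K$ times the left side of \eqref{etaest}. By It\^o's formula for $\lan\eta,Z\ran$, that left side equals $\E\int_t^\infty\lan\varphi,Z\ran ds$. This proves \eqref{etaest} and uniqueness. For existence, solve \eqref{BSDE} on $[0,k]$ with $\eta(k)=0$ and extend by zero. This is the solution for $\varphi{\bf1}_{[0,k]}$, and by \eqref{etaest} it converges to a solution as $k\to\infty$.
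\end{proof}

\section{The Regular Case}

\begin{definition}\label{defreg}
The system is {\it regular} if $\lambda>-\infty$ and there are $P\ge0$ and $\Th$ such that
\begin{equation}\label{eig}
\cL_\Th P=\lambda P,\qquad\cB_\Th(P)=0,\qquad\cD(P)>0,
\end{equation}
the eigenvalue $\lambda$ of $\cL_\Th$ is algebraically simple, and all other eigenvalues have smaller real parts.
\end{definition}

In \eqref{eig} we have $\Th=-\cD(P)^{-1}\cB_0(P)$, and $P$ solves the Riccati eigenvalue problem
\[
PA+A^\top P+\sum_jC_j^\top PC_j-\cB_0(P)^\top\cD(P)^{-1}\cB_0(P)=\lambda P .
\]
For a regular system there is a $\Sigma\in\mathbb S^n$ with $\cL_\Th^*\Sigma=\lambda\Sigma$, $\tr(\Sigma P)=1$ and
\begin{equation}\label{PF}
\lim_{t\to\infty}e^{-\lambda t}e^{t\cL_\Th}Y=\tr(\Sigma Y)P,\qquad Y\in\mathbb S^n .
\end{equation}
Since the semigroup preserves order, $\Sigma\ge0$.

Suppose $\lambda>0$, $\psi=0$ and $Px\ne0$. By \eqref{ito}, $\E\lan PX(t),X(t)\ran\ge e^{\lambda t}\lan Px,x\ran$ under every control. So every control has infinite long-run average cost, and infinite discounted cost at all discount rates up to $\lambda$. The overtaking criterion nevertheless selects exactly one control.

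\begin{theorem}\label{regular}
Let the system be regular with $\lambda>0$, and suppose
\begin{equation}\label{growth}
\int_0^\infty e^{-\alpha s}\psi(s)ds<\infty\qquad\text{for some }\alpha<\lambda .
\end{equation}
Let $(\eta,\zeta)$ solve \eqref{BSDE} with $\beta=\lambda$ and $\varphi=Pb+\sum_jC_{j\Th}^\top P\sigma_j$. For $x\in\R^n$, let $(\bar X,\bar u)$ be the pair defined by
\begin{equation}\label{ubar}
\bar u=\Th\bar X+\bar v,\qquad\bar v=-\cD(P)^{-1}\Big[B^\top\eta+\sum_jD_j^\top(\zeta_j+P\sigma_j)\Big].
\end{equation}
Then every pair $(X,u)$ starting at $x$ satisfies, with $v=u-\Th X-\bar v$,
\begin{equation}\label{excess}
\lim_{T\to\infty}e^{-\lambda T}\big[J_T(x;u)-J_T(x;\bar u)\big]=\frac{\tr(\Sigma Q_\Th)}\lambda\;\E\int_0^\infty e^{-\lambda s}\lan\cD(P)v,v\ran ds .
\end{equation}
The right side lies in $(0,\infty]$ if $u\ne\bar u$. Hence $\bar u$ is the unique overtaking optimal control at $x$. It does not depend on $Q,S,R,q,\rho$.
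\end{theorem}

\begin{proof}
A tilde denotes multiplication by $e^{-\lambda s/2}$. Put $\xi=X-\bar X$. Then $h=(\xi,u-\bar u)$ is the variation with input $v$. Let $\cE(t)=\E\int_0^t\lan\cD(P)\wt v,\wt v\ran ds$.

{\it Step 1: Bounds.} By \eqref{PF}, Lemma \ref{est} applies with $\mu=\lambda$. Together with \eqref{ito} and \eqref{eig}, it gives
\begin{equation}\label{xi}
\E\lan P\wt\xi(t),\wt\xi(t)\ran=\cE(t),\qquad\E|\wt\xi(t)|^2\le K\cE(t).
\end{equation}
The process $Z=\bar X$ solves \eqref{forced} with $f_0=B\bar v+b$ and $f_j=D_j\bar v+\sigma_j$. Since $\alpha<\lambda$, the function $\phi=(\E|\wt f|^2)^{1/2}$ belongs to $L^1\cap L^2(0,\infty)$. Let $y(T)=\sup_{t\le T}\E|\wt Z(t)|^2$. On $[0,T]$ we have $\frac d{ds}\E\lan P\wt Z,\wt Z\ran\le K(\phi\sqrt{y(T)}+\phi^2)$. Lemma \ref{est} then yields $y(T)\le K(1+\sqrt{y(T)})$. Thus
\begin{equation}\label{Xbar}
\E|\bar X(t)|^2\le Ke^{\lambda t},\qquad t\ge0 .
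\end{equation}
Next, It\^o's formula gives
\begin{align*}
\frac d{ds}\E\lan P\bar X,\xi\ran&=\E\Big[\lambda\lan P\bar X,\xi\ran+\lan\varphi,\xi\ran+\Big\lan\cD(P)\bar v+\sum_jD_j^\top P\sigma_j,v\Big\ran\Big],\\
\frac d{ds}\E\lan\eta,\xi\ran&=\E\Big[\lambda\lan\eta,\xi\ran-\lan\varphi,\xi\ran+\Big\lan B^\top\eta+\sum_jD_j^\top\zeta_j,v\Big\ran\Big].
\end{align*}
Adding these and using \eqref{ubar} and $\xi(0)=0$, we get
\begin{equation}\label{cross}
\E\lan P\bar X(t)+\eta(t),\xi(t)\ran=0,\qquad t\ge0 .
\end{equation}

{\it Step 2: The case $\cE(\infty)=\infty$.} By \eqref{xi},
$e^{-\lambda T}\|h\|_T^2\ge c\int_0^Te^{-\lambda(T-s)}\cE(s)ds\to\infty$.
By \eqref{growth}, \eqref{etaest}, \eqref{Xbar} and the Cauchy--Schwarz inequality,
\[
J_T(x;u)-J_T(x;\bar u)\ge\|h\|_T^2-Ke^{\lambda T/2}\|h\|_T .
\]
So both sides of \eqref{excess} are infinite.

{\it Step 3: The case $\cE(\infty)<\infty$.} Let $M(t)=e^{-\lambda t}\E[X(t)X(t)^\top]$, and define $\bar M$ in the same way from $\bar X$. Both are bounded, by Step 1. The process $X$ solves \eqref{forced} with $\wt f$ square integrable. Hence
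\[
\dot M=(\cL_\Th^*-\lambda)M+F,\qquad F\in L^1(0,\infty)+L^2(0,\infty).
\]
The convolution of such an $F$ with an exponentially decaying kernel tends to zero. The operator $\cL_\Th^*-\lambda$ commutes with the projection $M\mapsto M-\tr(PM)\Sigma$ and is stable on its range. Therefore $M-\tr(PM)\Sigma\to0$, and the same holds for $\bar M$. By \eqref{etaest}, $\E|\wt\eta(t)|^2\to0$. So \eqref{xi} and \eqref{cross} give
\[
\tr\big(P(M(t)-\bar M(t))\big)=\cE(t)-2\E\lan\wt\eta(t),\wt\xi(t)\ran\to\cE(\infty).
\]
Thus $M-\bar M\to\cE(\infty)\Sigma$. Substituting $u=\Th X+\bar v+v$ into the cost, we find
\[
e^{-\lambda T}\big[J_T(x;u)-J_T(x;\bar u)\big]=\int_0^Te^{-\lambda(T-s)}\Big[\tr\big(Q_\Th(M(s)-\bar M(s))\big)+F_1(s)\Big]ds .
\]
Each term of $F_1$ contains one of the factors $v,\bar v,q,\rho$, so $F_1\in L^1+L^2$. Letting $T\to\infty$ proves \eqref{excess}. Finally, $\tr(\Sigma Q_\Th)>0$, and $v=0$ only if $u=\bar u$.
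\end{proof}

We also need the stabilizable case. The argument is of the classical kind used in \cite{L1,L2}.

\begin{proposition}\label{stab}
Let the system be stabilizable, and suppose
\begin{equation}\label{bounded}
\sup_{t\ge0}\int_t^{t+1}\psi(s)ds<\infty .
\end{equation}
Then Problem {\rm(LQ)} has a unique overtaking optimal control at every $x$.
\end{proposition}

\begin{proof}
Take $P,\Th$ from \eqref{ARE}. Apply Lemma \ref{bsde} with $\beta=0$, a small $\alpha>0$, and $\varphi=Pb+\sum_jC_{j\Th}^\top P\sigma_j+q+\Th^\top\rho$. Put
\[
\bar u=\Th\bar X-\big(R+\cD(P)\big)^{-1}\Big[B^\top\eta+\sum_jD_j^\top(\zeta_j+P\sigma_j)+\rho\Big].
\]
By \eqref{etaest} and Lemma \ref{est}, $\E|\eta(T)|^2$ and $\E|\bar X(T)|^2$ are bounded. Let $u\ne\bar u$ and $h=(\xi,u-\bar u)$, with $\xi=X-\bar X$. The computation that led to \eqref{cross} now gives
\[
J_T(x;u)-J_T(x;\bar u)=\|h\|_T^2-2\E\lan P\bar X(T)+\eta(T),\xi(T)\ran .
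\]
Also $|\frac d{ds}\E|\xi|^2|\le K\E|h|^2$, so $\E|\xi(T)|^2\le K\|h\|_T^2$. If $\|h\|_T\to\infty$, the cost difference tends to $\infty$. Otherwise $\E|\xi|^2$ and its derivative are integrable, so $\E|\xi(T)|^2\to0$ and the difference has a positive limit.
\end{proof}

\section{Generic Existence of Overtaking Optimal Controls}

We now state the main theorem.

\begin{theorem}\label{main}
For all $n,m,d\ge1$ there is a proper algebraic subset $\mathcal Z$ of $\R^\nu$ with the following property. For every system outside $\mathcal Z$, all data satisfying {\rm(H)} and \eqref{bounded}, and every $x\in\R^n$, Problem {\rm(LQ)} has a unique overtaking optimal control. If such a system is not stabilizable, then it is regular with $\lambda>0$, and the control is given by \eqref{ubar}.
\end{theorem}

In particular, the conclusion holds on an open dense set of full Lebesgue measure. The proof is a dimension count, in the spirit of generic nondegeneracy for semidefinite programs \cite{AHO}. We use the following facts about semialgebraic sets \cite{BCR}. A projection of such a set is semialgebraic and has no larger dimension. A set fibered over a base of dimension $a$, with fibers of dimension at most $a'$, has dimension at most $a+a'$. Passing to the Zariski closure preserves dimension. We call a set of systems {\it thin} if it lies in a semialgebraic set of dimension less than $\nu$. A finite union of thin sets lies in a proper algebraic subset.

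\begin{proposition}\label{generic}
If $m\le nd$, every system outside a thin set is regular, and the systems with $\lambda>0$ contain a nonempty open set. If $m>nd$, every system outside a thin set has $\lambda=-\infty$.
\end{proposition}

\begin{proof}
For $\alpha\in\R$ and $P\in\mathbb S^n$, consider the quadratic form on $\R^n\times\R^m$
\[
\cM_{\alpha,P}(x,u)=2\lan Px,Ax+Bu\ran-\alpha\lan Px,x\ran+\sum_j\lan P(C_jx+D_ju),C_jx+D_ju\ran .
\]
In Steps 1--3 we consider only systems with $\lambda>-\infty$.

{\it Step 1: A limit of discounted problems.} For $\alpha>\lambda$, the system with $A-\frac\alpha2I$ in place of $A$ is stabilizable. Let $P_\alpha,\Th_\alpha$ solve \eqref{ARE} for that system and $G=I$. Then
\begin{equation}\label{disc}
\cL_{\Th_\alpha}P_\alpha=\alpha P_\alpha-I-\Th_\alpha^\top\Th_\alpha,\qquad\Th_\alpha=-\big(I+\cD(P_\alpha)\big)^{-1}\cB_0(P_\alpha),
\end{equation}
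and
\[
\cM_{\alpha,P_\alpha}(x,u)+|x|^2+|u|^2=\big\lan(I+\cD(P_\alpha))(u-\Th_\alpha x),u-\Th_\alpha x\big\ran .
\]
From \eqref{disc} we get $\lambda\le\gamma(\Th_\alpha)\le\alpha-1/\tr P_\alpha$. So $\tr P_\alpha\to\infty$ as $\alpha\downarrow\lambda$. Let $P$ be any limit point of $P_\alpha/\tr P_\alpha$. Then
\begin{equation}\label{lure}
P\ge0,\qquad\tr P=1,\qquad\cM_{\lambda,P}\ge0,\qquad\rank\cM_{\lambda,P}\le m .
\end{equation}
If $\cD(P)>0$, then \eqref{disc} shows that $\Th_\alpha$ converges along the same sequence to a matrix $\Th$, that \eqref{eig} holds, and that $\gamma(\Th)=\lambda$.

{\it Step 2: Outside a thin set, $\cD(P)>0$.} Let $V=\ker P$, $k=\dim V$ and $r=n-k\ge1$. Let $\pi:\R^n\to\R^n/V$ be the quotient map. Define two linear maps on $V\times\R^m$ by
\[
F(x,u)=\pi(Ax+Bu),\qquad H(x,u)=\big(\pi(C_jx+D_ju)\big)_{j=1}^d .
\]
On $V\times\R^m$, the form $\cM_{\lambda,P}$ is the square of a Euclidean norm of $H(x,u)$. Hence $\rank H=m-\ell$ for some $\ell\ge0$. If $H(x,u)=0$, then $(x,u)$ is in the kernel of the nonnegative form $\cM_{\lambda,P}$. Pairing it with $(x',0)$ gives $\lan Px',Ax+Bu\ran=0$ for all $x'\in\R^n$. Thus
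\begin{equation}\label{FH}
\rank H=m-\ell,\qquad\ker H\subseteq\ker F .
\end{equation}

For a fixed $V$, the map that sends a system to $(F,H)\in\R^{r\times(k+m)}\times\R^{dr\times(k+m)}$ is linear and onto. So the systems satisfying \eqref{FH} form a set of codimension
\[
(dr-m+\ell)(k+\ell)+r(k+\ell),\qquad\text{where }dr-m+\ell\ge0 .
\]
The subspace $V$ ranges over a Grassmannian of dimension $rk$. The codimension exceeds $rk$ unless
\begin{equation}\label{ranks}
\ell=0\qquad\text{and}\qquad k(dr-m)=0 .
\end{equation}
Hence \eqref{ranks} holds outside a thin set.

Now $\cD(P)>0$ means that $H$ is injective on $\{0\}\times\R^m$. If $k=0$, this follows from $\ell=0$. If $dr=m$, the restriction of $H$ is a square matrix. Requiring it to be singular raises the codimension to at least $rk+1$, which again gives a thin set.

{\it Step 3: Outside a thin set, $\lambda$ is simple and dominant.} Fix $r$ with $k(dr-m)=0$. Regard $(\lambda,P,\Th)$ as free parameters, subject to $P\ge0$, $\tr P=1$ and $\rank P=r$. They form a set of dimension
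\[
\nu_1=rk+\tfrac12r(r+1)+nm .
\]
Fix one such triple, and choose coordinates in which $P=\diag(I_r,0)$. The equations $\cL_\Th P=\lambda P$ and $\cB_\Th(P)=0$ say exactly that
\[
A_\Th=\begin{pmatrix}\frac\lambda2I-\frac12\sum_jE_j^\top E_j+\Omega&0\\ *&*\end{pmatrix},\quad
C_{j\Th}=\begin{pmatrix}E_j&0\\ *&*\end{pmatrix},\quad
B=\begin{pmatrix}-\sum_jE_j^\top D_j'\\ *\end{pmatrix},\quad
D_j=\begin{pmatrix}D_j'\\ *\end{pmatrix},
\]
where $\Omega$ is skew-symmetric, and $E_j$, $D_j'$ and the starred blocks are arbitrary. These systems are therefore parametrized polynomially by a vector space of dimension
\[
\nu_2=\nu-(d+1)rk-\tfrac12r(r+1)-rm .
\]
Note that $\nu_1+\nu_2=\nu-k(dr-m)=\nu$.

Let $\chi(z)=z^{-1}\det(z+\lambda-\cL_\Th)$, a real monic polynomial. Let $\Delta$ be the resultant of $\chi(z)$ and $\chi(-z)$, with $\Delta=1$ if $n=1$. It is a polynomial on the above vector space, and it vanishes whenever $\chi$ has a root on the imaginary axis.

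We claim that $\Delta\not\equiv0$. Take $E_1=\diag(1,\dots,r)$, $E_j=0$ for $j>1$, and $\Omega$ with all off-diagonal entries nonzero. Take the lower right block of $A_\Th$ to be $-tI$, and all other starred blocks to be zero. Then $\cL_\Th-\lambda$ acts separately on the three blocks of a symmetric matrix. For large $t$ it is stable on the off-diagonal and lower right blocks. On the upper left block it is the map
\[
\mathcal TY=[Y,\Omega]-\tfrac12[E_1,[E_1,Y]] .
\]
This map annihilates $I$ and preserves the traceless matrices. For complex $Y$ we have $\operatorname{Re}\lan\mathcal TY,Y\ran=-\frac12|[E_1,Y]|^2$. So an eigenvector whose eigenvalue has nonnegative real part is diagonal. The off-diagonal entries $(Y_{ii}-Y_{i'i'})\Omega_{ii'}$ of $\mathcal TY$ must then vanish, and $Y$ is a multiple of $I$. Hence $\mathcal T$ is stable on the traceless matrices. All roots of $\chi$ lie in the open left half-plane, so $\Delta\ne0$.

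It follows that the systems having $\Delta=0$ for some triple form a set of dimension at most $\nu_1+\nu_2-1<\nu$. Outside this set and those of Step 2, the triple from Step 1 has $\Delta\ne0$ and $\gamma(\Th)=\lambda$. Then all roots of $\chi$ have negative real parts, and the system is regular.

{\it Step 4: Conclusion.} If $m>nd$, then $\rank H\le dr<m$, so \eqref{ranks} is impossible. Thus the systems with $\lambda>-\infty$ form a thin set. If $m\le nd$, then $\cD(I)>0$ outside a thin set. In that case $\cM_{\alpha,I}>0$ for some $\alpha$. This gives $\cL_\Th I\ge\alpha I$ for all $\Th$, so $\lambda\ge\alpha>-\infty$ and Steps 1--3 apply. Finally, the systems with $\cM_{1,I}>0$ have $\lambda\ge1$. They form an open set, and a shift of $A$ shows that it is nonempty.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The set of systems with $\lambda=0$ is semialgebraic, by the Tarski--Seidenberg theorem. It meets each line $t\mapsto A+tI$ at most once, so it is thin. By Proposition \ref{generic}, a system outside a proper algebraic set is therefore either stabilizable or regular with $\lambda>0$. Since \eqref{bounded} implies \eqref{growth} when $\lambda>0$, Proposition \ref{stab} and Theorem \ref{regular} finish the proof.
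\end{proof}

The proof also shows how to find the feedback. For a non-stabilizable system outside $\mathcal Z$, every limit point in Step 1 yields an optimal feedback for Problem (LQ)$^0$. By uniqueness, $\Th=\lim_{\alpha\downarrow\lambda}\Th_\alpha$. So the Abel mean approach discussed in \cite[Section 2]{HYZ} does identify the optimal feedback of these systems, provided that the discount rate is sent to $\lambda$ instead of $0$.

\section{Optimal Feedbacks for Arbitrary Systems}

In this section we study Problem (LQ)$^0$ with no assumption on the system. We call $\Th$ an {\it optimal feedback} if $u=\Th X$ is overtaking optimal at every $x$. For stabilizable systems and the classical criterion, open-loop solvability implies closed-loop solvability \cite[Theorem 4.3]{SY}. The next theorem is the counterpart for the overtaking criterion, where no value function is available.

\begin{theorem}\label{feedback}
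Problem {\rm(LQ)$^0$} is solvable if and only if it has an optimal feedback. The optimal feedback is unique.
\end{theorem}

\begin{proof}
Suppose the problem is solvable. By Lemma \ref{orth}, the optimal pair at $x$ is $\mathbf Zx$ for a matrix process $\mathbf Z=(\mathbf X,\mathbf U)$. We regard $\mathbf Z(s)=\mathbf Z(s;W)$ as a functional of $W$. Fix $x$ and $t$, and put $z=\mathbf Zx$ and $W^t=W(t+\cdot)-W(t)$. Define a second pair starting at $x$ by
\[
\widehat z=z\ \text{ on }[0,t),\qquad\widehat z(t+s)=\mathbf Z(s;W^t)\mathbf X(t)x,\quad s\ge0 .
\]
It is locally square integrable because $W^t$ is independent of $\cF_t$. We show that the variation $h=z-\widehat z$ vanishes. Let
\[
a_T=\E\Big[\int_t^T\lan G\widehat z,h\ran ds\Bigm|\cF_t\Big],\qquad
a_T'=\E\Big[\int_t^T\lan Gh,h\ran ds\Bigm|\cF_t\Big],
\]
computed by integrating out $W^t$, so that they are continuous in $T$. For almost every path of $W$ on $[0,t]$, the process $\widehat z(t+\cdot)$ is an optimal pair and $h(t+\cdot)$ is a variation, both driven by $W^t$. By Lemma \ref{orth}, $a_T/a_T'\to0$ a.s.\ on $\{a'_\infty>0\}$. If $h\ne0$, there is thus a $T_0$ such that
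\[
\Lambda=\big\{a_{T_0}'>0,\ \ |a_T|\le a_T'/2\ \text{ for all }T\ge T_0\big\}\in\cF_t
\]
has positive probability. Then ${\bf1}_\Lambda h$ is a nonzero variation, and
\[
\lan z,{\bf1}_\Lambda h\ran_T=\E[{\bf1}_\Lambda(a_T+a_T')]\ge\tfrac12\|{\bf1}_\Lambda h\|_T^2,\qquad T\ge T_0 .
\]
This contradicts the optimality of $z$. Hence $z=\widehat z$, and for all $t\ge0$ and $\varepsilon>0$,
\[
\E\Big[\frac1\varepsilon\int_t^{t+\varepsilon}\mathbf U(s)ds\Bigm|\cF_t\Big]=\Th_\varepsilon\mathbf X(t),\qquad\Th_\varepsilon=\frac1\varepsilon\,\E\int_0^\varepsilon\mathbf U(s)ds .
\]
By Jensen's inequality and the continuity of translations in $L^2$, we have $\E\int_0^T|\Th_\varepsilon\mathbf X-\mathbf U|^2dt\to0$ as $\varepsilon\to0$, for every $T$. Since $\mathbf X$ is continuous and $\mathbf X(0)=I$, the expression $(\E\int_0^1|\Th\mathbf X|^2dt)^{1/2}$ is a norm on $\R^{m\times n}$. So $\Th_\varepsilon$ converges to some $\Th$, and $\mathbf U=\Th\mathbf X$. The same norm gives uniqueness. The converse is immediate.
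\end{proof}

It remains to decide whether a given $\Th$ is optimal. Define
\[
\Pi(T)=\int_0^Te^{s\cL_\Th}Q_\Th\,ds,\qquad\Gamma(T)=S_\Th+\cB_\Th(\Pi(T)),\qquad w_a(T)=\big\lan\big(R+\cD(\Pi(T))\big)a,a\big\ran,\quad a\in\R^m .
\]
These are exponential polynomials, and $\lan\Pi(T)x,x\ran$ is the cost of the pair $\bar z=(\Phi x,\Th\Phi x)$. If $h$ has input $v$, then \eqref{ito} with $Y(s)=\Pi(T-s)$ gives
\begin{equation}\label{grad}
\lan\bar z,h\ran_T=\E\int_0^T\lan\Gamma(T-s)\Phi(s)x,v(s)\ran ds .
\end{equation}

\begin{definition}
A feedback $\Th$ is {\it non-resonant} if, for each $a\ne0$, either $w_a(T)\asymp1+T$, or $w_a(T)\asymp e^{\mu T}$ for some $\mu=\mu(a)\ge0$.
\end{definition}

In general, $w_a(T)=T^ke^{\mu T}(p(T)+o(1))$ with a nonzero trigonometric polynomial $p\ge0$. Since $p\ge c$ on a set with bounded gaps and $w_a$ is nondecreasing, $w_a\asymp(1+T)^ke^{\mu T}$. Since $p$ has positive mean, the term $T^ke^{\mu T}$ itself occurs in $w_a$. So resonance requires a nontrivial Jordan block of $\cL_\Th$ at a real eigenvalue $\mu\ge0$.

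\begin{theorem}\label{criterion}
For $0\ne a\in\R^m$, consider the following conditions as $T\to\infty$:
\begin{gather}
|\Gamma(T)^\top a|=o\big(w_a(T)\big),\label{I}\\
\int_0^T\frac{\E|\Phi(s)^\top\Gamma(T-s)^\top a|^2}{w_a(T-s)}\,ds=O\big(w_a(T)\big).\label{II}
\end{gather}

{\rm(i)} Every optimal feedback satisfies \eqref{I} for all $a\ne0$.

{\rm(ii)} A non-resonant feedback is optimal if and only if \eqref{I} and \eqref{II} hold for all $a\ne0$.
\end{theorem}

Since $\E|\Phi(s)^\top y|^2=\tr e^{s\cL_\Th}(yy^\top)$, both conditions involve only the exponential of the finite-dimensional operator $\cL_\Th$.

\begin{proof}
Call a positive nondecreasing function $w$ a {\it weight} if $w(T+1)\le Kw(T)$. From $e^{\cL_\Th}Q_\Th\le KQ_\Th$ we get $\Pi(T+1)\le\Pi(1)+K\Pi(T)$. So $w_a+\lan\Pi y,y\ran$ is a weight for all $a\ne0$ and $y\in\R^n$. For a weight $w$, let
\[
V(w)=\big\{x\in\R^n\bigm|\lan\Pi(T)x,x\ran=O(w(T))\big\}.
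\]
This is a $\Th$-invariant subspace. Indeed, for $x\in V(w)$ and fixed $t$,
\[
\tr\big(\Pi(T)\,\E[\Phi(t)xx^\top\Phi(t)^\top]\big)\le\lan\Pi(T+t)x,x\ran=O(w(T)).
\]
So the second moment matrix of $\Phi(t)x$ has its range in $V(w)$, and $\Phi(t)x\in V(w)$ a.s.

{\it Step 1: Proof of {\rm(i)}.} Let $\Th$ be optimal. Fix $a\ne0$ and put $w=w_a+\lan\Pi Ba,Ba\ran$, so that $Ba,D_ja\in V(w)$. Take $v=\phi a$ with a deterministic $\phi\in L^2(0,1)$, extended by zero. Then $\xi$ stays in $V(w)$, and
\[
\|h\|_T^2=\|h\|_1^2+\E\lan\Pi(T-1)\xi(1),\xi(1)\ran=O(w(T)).
\]
By Lemma \ref{orth} and \eqref{grad}, the functions $s\mapsto w(T)^{-1}e^{sA_\Th^\top}\Gamma(T-s)^\top a$ tend weakly to zero in $L^2(0,1)$. They lie in one finite-dimensional space of exponential polynomials, so they converge uniformly. At $s=0$ this gives $\Gamma(T)^\top a=o(w(T))$. Now
\[
\lan\Pi Ba,Ba\ran=\lan\Gamma Ba,a\ran-\lan S_\Th Ba,a\ran-\sum_j\lan\Pi C_{j\Th}Ba,D_ja\ran\le o(w)+K\sqrt{w\,w_a},
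\]
because $C_{j\Th}Ba\in V(w)$. Hence $w=O(w_a)$, and \eqref{I} follows. The last display used only $\Gamma^\top a=o(w)$. So for any $\Th$, condition \eqref{I} implies
\begin{equation}\label{BaV}
Ba,\ D_1a,\dots,D_da\in V(w_a).
\end{equation}

{\it Step 2: The size of a variation.} From now on, $\Th$ is non-resonant and \eqref{I} holds for all $a\ne0$. Let $\omega_1,\dots,\omega_N$ be the distinct orders of the functions $w_a$, in increasing order of growth. Each $\omega_i$ is either $e^{\mu_iT}$, or $1+T$, in which case we set $\mu_i=0$. Let $U_i=\{a\mid w_a=O(\omega_i)\}$ and $U_0=\{0\}$. These are nested subspaces, and $U_N=\R^m$. Write $v=\sum_iv_i$, with $v_i$ valued in $U_i\cap U_{i-1}^\perp$. Let $h_i$ be the variation with input $v_i$, and put
\[
r_i(T)^2=\int_0^T\omega_i(T-s)\,\E|v_i(s)|^2ds .
\]
We claim that, with constants independent of $T$ and $v$,
\begin{equation}\label{level}
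c\,r_i(T)^2\le\|h\|_T^2\le K\int_0^T\omega_i(T-s)\,\E|v(s)|^2ds\qquad\text{if $v$ is $U_i$-valued.}
\end{equation}
Note that $\|h\|_T^2\asymp\E\int_0^T(|\xi|^2+|v|^2)ds$. By \eqref{BaV}, $\xi$ stays in $V=V(\omega_i)$. We may therefore restrict the closed-loop system, and all quadratic forms, to states in $V$ and inputs in $U_i$.

If $\omega_i=1$, the lower bound is clear. Also $\E|\Phi(t)x|^2\to0$ on $V$, and Lemma \ref{est} with $\mu=0$ and $P=0$ gives the upper bound.

Otherwise $\omega_i\to\infty$. On $V$ the function $Y=\Pi/\omega_i$ is bounded, so it is a trigonometric polynomial plus $o(1)$. Let $P\ge0$ be its mean value. Averaging the equation $\dot Y=(\cL_\Th-\dot\omega_i/\omega_i)Y+Q_\Th/\omega_i$ gives $\cL_\Th P=\mu_iP$. Averaging $\Gamma/\omega_i$ and using \eqref{I} gives $\cB_\Th(P)=0$. Moreover $\lan\cD(P)a,a\ran$ is the mean of $w_a/\omega_i$, so $\cD(P)$ has kernel $U_{i-1}$. By \eqref{ito},
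\[
\E\lan P\xi(t),\xi(t)\ran\asymp\int_0^te^{\mu_i(t-s)}\E|v_i(s)|^2ds .
\]
Since $1+\int_0^Te^{\mu_it}dt\asymp\omega_i(T)$, integration in $t$ gives the lower bound in \eqref{level}.

For the upper bound, let $x\in\ker P$. A nonnegative trigonometric polynomial with mean zero vanishes, so $\lan\Pi(T)x,x\ran=o(\omega_i(T))$. This nondecreasing exponential polynomial is then bounded if $\mu_i=0$, and has only exponents with real part below $\mu_i$ if $\mu_i>0$. In both cases its derivative $\E\lan Q_\Th\Phi(T)x,\Phi(T)x\ran$ is $o(e^{\mu_iT})$. So Lemma \ref{est} applies and yields $\E|\xi(t)|^2\le K\int_0^te^{\mu_i(t-s)}\E|v|^2ds$. Integration in $t$ completes the proof of \eqref{level}.

For a general $v$, \eqref{level} gives $\|h_N\|_T\le Kr_N(T)\le K\|h\|_T$. Hence $\|h-h_N\|_T\le K\|h\|_T$, and $h-h_N$ has a $U_{N-1}$-valued input. By induction,
\begin{equation}\label{lower}
r_i(T)\le K\|h\|_T,\qquad1\le i\le N .
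\end{equation}

{\it Step 3: Sufficiency.} Assume \eqref{II}, and fix $x$ and $h\ne0$. By Lemma \ref{orth} and \eqref{lower}, it is enough to prove $\lan\bar z,h_i\ran_T=o(r_i(T)^2)$ whenever $v_i\ne0$. Apply \eqref{II} to an orthonormal basis of $U_i\cap U_{i-1}^\perp$. Then \eqref{grad} and the Cauchy--Schwarz inequality give
\begin{equation}\label{CS}
|\lan\bar z,h_i\ran_T|\le K\sqrt{\omega_i(T)}\;r_i(T),
\end{equation}
with $K$ independent of $v$. The ratio $r_i(T)^2/\omega_i(T)$ increases to $\cE_i=\int_0^\infty e^{-\mu_is}\E|v_i|^2ds>0$. If $\cE_i=\infty$, then \eqref{CS} is what we need. If $\cE_i<\infty$, split $v_i$ at a time $t$. By \eqref{I}, the part before $t$ contributes $o(\omega_i(T))$ to \eqref{grad}. By \eqref{CS}, the part after $t$ contributes at most
\[
K\omega_i(T)\Big(\int_t^\infty e^{-\mu_is}\E|v_i|^2ds\Big)^{1/2}.
\]
Since $t$ is arbitrary, $\lan\bar z,h_i\ran_T=o(\omega_i(T))=o(r_i(T)^2)$.

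{\it Step 4: Necessity.} Suppose \eqref{II} fails for some $a$. Then there is an $x$ such that, with $g_T(s)=\lan\Gamma(T-s)\Phi(s)x,a\ran$,
\[
L(T)=\int_0^T\frac{\E|g_T(s)|^2}{w_a(T-s)}ds\qquad\text{satisfies}\qquad\limsup_{T\to\infty}\frac{L(T)}{w_a(T)}=\infty .
\]
We construct an input $v=\phi a$ on successive intervals. Suppose $\phi$ is defined on $[0,t]$, and let $h'$ be the variation obtained by extending it by zero. The three quantities
\[
\|h'\|_T^2,\qquad|\lan\bar z,h'\ran_T|,\qquad\int_0^t\frac{\E|g_T(s)|^2}{w_a(T-s)}ds
\]
are $O(w_a(T))$, by \eqref{level} and \eqref{I}. Choose $T>t+1$ such that $L(T)>0$ and each of them is at most $L(T)/4$. Put $\phi(s)=g_T(s)/w_a(T-s)$ on $(t,T]$. However $\phi$ is continued after $T$, \eqref{grad} and \eqref{level} give
\[
\lan\bar z,h\ran_T\ge L(T)/2,\qquad\|h\|_T^2\le KL(T),
\]
with $K$ independent of the step. Repeating the construction produces a nonzero variation that violates \eqref{o}. So $\Th$ is not optimal.
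\end{proof}

\section{Existence and Non-Existence for Special Systems}

We first show that Theorem \ref{main} depends on the presence of control-dependent noise.

\begin{corollary}\label{D0}
Let $D_1=\dots=D_d=0$. Then Problem {\rm(LQ)$^0$} is solvable if and only if some $\Th$ satisfies
\[
\lim_{T\to\infty}\Gamma(T)=0,\qquad\sup_{T>0}\int_0^T\E|\Gamma(T-s)\Phi(s)|^2ds<\infty .
\]
If in addition $[A,B]$ is controllable, it is solvable if and only if the system is stabilizable.
\end{corollary}

\begin{proof}
Each $w_a$ is constant, so every feedback is non-resonant. The first statement follows from Theorems \ref{feedback} and \ref{criterion}. If $\Th$ is optimal, then $V(1)$ contains the range of $B$, by \eqref{BaV}. It is invariant under $A+B\Th$, hence under $A$. Controllability gives $V(1)=\R^n$. So $\Pi$ is bounded and $\gamma(\Th)<0$. The converse is Proposition \ref{stab}.
\end{proof}

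Call the system {\it irreducible} if, for every $\Th$, the only $\Th$-invariant subspaces are $\{0\}$ and $\R^n$. Call $a\ne0$ an {\it idle direction} if $Ba=D_1a=\dots=D_da=0$. The next result has no exceptional set, and it includes the threshold $\lambda=0$.

\begin{theorem}\label{irreducible}
Let the system be irreducible and not stabilizable, with no idle direction. Then Problem {\rm(LQ)$^0$} is solvable if and only if $\sum_jD_j^\top D_j>0$. In that case, for every $G>0$, the optimal feedback is the unique minimizer of $\gamma$.
\end{theorem}

\begin{proof}
Suppose $\Th$ is optimal and $D_1a=\dots=D_da=0$ for some $a\ne0$. By \eqref{BaV}, $0\ne Ba\in V(1)$. So $V(1)=\R^n$ and $\gamma(\Th)<0$, a contradiction. With Theorem \ref{feedback}, this proves necessity.

Now let $\cD(I)>0$. The kernel of a Perron eigenvector of $\cL_\Th$ and the range of one of $\cL_\Th^*$ are $\Th$-invariant. So all these eigenvectors are positive definite.

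We first show that $\gamma$ has a minimizer. Let $\gamma(\Th_k)\to\lambda\ge0$. Let $Z_k^2$ be a Perron eigenvector of $\cL^*_{\Th_k}$ with trace one, where $Z_k>0$, and put $Y_k=\Th_kZ_k$. Then
\[
\gamma(\Th_k)Z_k^2=(AZ_k+BY_k)Z_k+Z_k(AZ_k+BY_k)^\top+\sum_j(C_jZ_k+D_jY_k)(C_jZ_k+D_jY_k)^\top .
\]
Taking traces and using $\cD(I)>0$ shows that $Y_k$ is bounded. Let $(Z,Y)$ be a limit point, and write $Y=\Th Z+Y'$ with $Y'Z=0$. In the limit,
\[
\lambda Z^2=\cL_\Th^*(Z^2)+\sum_jD_jY'(D_jY')^\top\ge\cL_\Th^*(Z^2).
\]
Hence $e^{t\cL_\Th^*}(Z^2)\le e^{\lambda t}Z^2$, and the range of $Z$ is $\Th$-invariant. So $Z>0$ and $\gamma(\Th)=\lambda$.

Let $\Th$ be any minimizer, with Perron eigenvectors $P$ of $\cL_\Th$ and $\Sigma$ of $\cL_\Th^*$. For $\Th'=-\cD(P)^{-1}\cB_0(P)$ we have
\[
\lambda P-\cL_{\Th'}P=(\Th-\Th')^\top\cD(P)(\Th-\Th').
\]
Pair this with a Perron eigenvector of $\cL_{\Th'}^*$. Since $\gamma(\Th')\ge\lambda$, we get $\Th=\Th'$. So \eqref{eig} holds. As $P>0$, we have $\E|\Phi(t)x|^2\asymp e^{\lambda t}|x|^2$. Thus $w_a\asymp e^{\lambda T}$ if $\lambda>0$, and $w_a\asymp1+T$ if $\lambda=0$. In particular $\Th$ is non-resonant.

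Put $\Xi(t)=e^{-\lambda t}\cB_\Th(e^{t\cL_\Th}Q_\Th)$, and let a tilde denote multiplication by $e^{-\lambda s/2}$. For a variation with input $v$, \eqref{ito} gives
\[
\E\int_0^T\lan\Xi(T-s)\wt\Phi(s)x,\wt v(s)\ran ds=\E\lan Q_\Th\wt\Phi(T)x,\wt\xi(T)\ran\le K|x|\Big(\E\int_0^T|\wt v|^2ds\Big)^{1/2}.
\]
The inequality holds because $\E\lan P\wt\xi(T),\wt\xi(T)\ran=\E\int_0^T\lan\cD(P)\wt v,\wt v\ran ds$. Choosing $\wt v(s)=\Xi(T-s)\wt\Phi(s)x$, we obtain
\[
\E\int_0^T|\Xi(T-s)\wt\Phi(s)x|^2ds\le K|x|^2 .
\]
Sum over the columns $x$ of $\Sigma^{1/2}$, and use $\E[\wt\Phi\Sigma\wt\Phi^\top]=\Sigma>0$. We find that the exponential polynomial $\Xi$ is square integrable, so it decays exponentially. Note that $\dot\Gamma(t)=e^{\lambda t}\Xi(t)$.

If $\lambda>0$, then $|\Gamma(T)|\le Ke^{(\lambda-\delta)T}$ for some $\delta>0$, and the integral in \eqref{II} is $O(e^{\lambda T})$. If $\lambda=0$, then $\Gamma$ is bounded and that integral is $O(\log T)$. In both cases \eqref{I} and \eqref{II} hold, so $\Th$ is optimal. By Theorem \ref{feedback}, the minimizer is unique.
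\end{proof}

The first example shows that the rate in \eqref{growth} is sharp, and that systems with $\lambda=0$ cannot in general be included in Theorem \ref{main}.

\begin{example}\label{sharp}
Let $\lambda,\beta\in\R$ and consider the scalar problem
\[
dX=\Big(\frac{1+\lambda}2X+u\Big)ds+u\,dW_1+e^{\beta s}dW_2,\qquad J_T(x;u)=\E\int_0^T(X^2+u^2)ds .
\]
Here $\gamma(\Th)=\lambda+(1+\Th)^2$, so the system is regular, with $P=1$ and $\Th=-1$. If $\lambda>\max\{0,2\beta\}$, Theorem \ref{regular} shows that $\bar u=-\bar X$ is overtaking optimal. We claim that if $2\beta\ge\lambda\ge0$, there is no overtaking optimal control at any $x$.

Replace $e^{\beta s}$ by a second state $Y$ with $dY=\beta Yds$, and add $Y^2$ to the running cost. This does not change cost differences, and the new problem is homogeneous. By Theorem \ref{irreducible} for the scalar system, $u=-X$ is optimal at the initial state $(1,0)$. Suppose there is also an optimal control at some $(x,1)$. By Lemma \ref{orth} and Theorem \ref{feedback}, there is then an optimal feedback $(-1,\theta)$. For this feedback and $a=1$,
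\[
w_a(T)=1+2\int_0^Te^{\lambda s}ds,
\]
so it is non-resonant. The first entry of $\Gamma(T)$ equals $-1$. Along the closed-loop trajectory from $(0,1)$,
\[
\frac d{ds}\Var X=(\lambda-1)\Var X+\E(\theta Y-X)^2+e^{2\beta s}\ge\lambda\Var X+e^{\lambda s}.
\]
Since $Y$ is deterministic, the numerator in \eqref{II} is at least $\Var X(s)\ge se^{\lambda s}$. For large $T$ the integral is therefore at least $cTe^{\lambda T}$ if $\lambda>0$, and at least $cT\log T$ if $\lambda=0$. So \eqref{II} fails, which proves the claim.

In particular, for $\beta=0$ an overtaking optimal control exists when $\lambda<0$ and when $\lambda>0$, but not at the threshold $\lambda=0$.
\end{example}

The second example shows that non-resonance cannot be dropped from Theorem \ref{criterion}(ii).

\begin{example}\label{res}
Take $G=I$, $\Th=0$ and
\[
dX_1=\tfrac12X_1ds+u\,dW_1,\qquad dX_2=\tfrac12X_2ds+X_1dW_2,\qquad dX_3=(\tfrac12X_3+u)ds+X_1dW_3 .
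\]
Then $\Gamma(T)=(0,0,e^T-1)$ and $w_a\asymp(1+T)e^T$. Under $u=0$ we have $\E X_3(s)^2=e^s(x_3^2+sx_1^2)$. So the integral in \eqref{II} has order $Te^T\log T$, and \eqref{II} fails.

Nevertheless $\Th=0$ is optimal. For a variation $h\ne0$, let $\cE(t)=\E\int_0^te^{-s}|v|^2ds$. Then $\E\xi_2(t)^2=e^t\int_0^t\cE(s)ds$, so $\liminf_T\|h\|_T^2/(Te^T)\ge\cE(\infty)>0$. If $\cE(\infty)=\infty$, then \eqref{o} follows from $\|\bar z\|_T^2=O(Te^T)$. If $\cE(\infty)<\infty$, then \eqref{grad} gives
\[
|\lan\bar z,h\ran_T|\le Ke^T\int_0^T\big[(1+s)\dot\cE(s)\big]^{1/2}ds=o(Te^T),
\]
and \eqref{o} holds again.
\end{example}

\section{Concluding Remarks}

For generic systems with state- and control-dependent noise, positive definite weights and mean-square bounded nonhomogeneous terms, the overtaking criterion removes the stabilizability assumption from infinite horizon LQ theory. Below the uncertainty threshold the optimal control comes from the algebraic Riccati equation. Above it the control comes from the eigenvalue problem \eqref{eig} and is the same for all such costs. For the exceptional systems, Theorems \ref{feedback} and \ref{criterion} reduce the homogeneous problem to a search over constant feedbacks and decide optimality for the non-resonant ones. We have not found the exact criterion for resonant feedbacks, and Example \ref{res} shows that it must differ from \eqref{I}--\eqref{II}. Indefinite weights, control constraints and pathwise versions of the overtaking criterion are not treated here.

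\end{document}
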